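\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\large Sharp almost sure convergence rates of posterior distributions\\ for dependent observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Theorems on almost sure posterior convergence at a rate $\eps_n$ usually ask for more than their in-probability counterparts: high or exponential moments of the log-likelihood ratio, and $n\eps_n^2\gtrsim\log n$. We determine how much of this is needed. Our general theorem contains that of Xing \cite{xing} for non-i.i.d.\ observations. When the data accumulate and the prior is fixed, it lowers $\log n$ to the optimal $\log\log n$, and under a global entropy condition it needs only $n\eps_n^2\to\infty$. In particular, for a fixed prior the classical in-probability conditions of Ghosal, Ghosh and van der Vaart \cite{ggv} already give almost sure convergence at the same rate. We also show that the required integration condition holds for every dominated discrete-time process, once the Hausdorff $\alpha$-entropy is put in sequential form. For i.i.d.\ observations, a series test describes exactly which almost sure rates follow from given entropy and prior mass bounds. A $\psi$-moment of the log-likelihood ratio preserves a polynomial rate if and only if $\int^\infty dt/\psi(t)<\infty$, and Kullback--Leibler neighborhoods alone lose an explicit power of $\log n$.
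\end{abstract}

\section{Introduction}

This paper concerns the speed at which a posterior distribution concentrates along almost every sequence of data. For each $n$, let the observation $X^{(n)}$ have a law $P_\theta^{(n)}$, $\theta\in\Theta$, with a jointly measurable density $p_\theta^{(n)}$. All $X^{(n)}$ are defined on one probability space $(\Omega,P_0)$, on which $X^{(n)}$ has the true law $P_{\theta_0}^{(n)}$. For a prior $\Pi_n$ put
$$R_n(\theta)=\frac{p_\theta^{(n)}(X^{(n)})}{p_{\theta_0}^{(n)}(X^{(n)})},\qquad L_n(B)=\int_BR_n\,d\Pi_n,\qquad \Pi_n(B\,|\,X^{(n)})=\frac{L_n(B)}{L_n(\Theta)}.$$
Given semimetrics $d_n$, we call $\eps_n$ an almost sure rate if, for some $r$, the posterior mass of $\{d_n(\theta,\theta_0)>r\eps_n\}$ tends to zero almost surely. Our positive results give more: there are $r,b>0$ such that
\begin{equation}\label{goal}
\Pi_n\bigl(\theta:\,d_n(\theta,\theta_0)>r\eps_n\,\big|\,X^{(n)}\bigr)\le e^{-bn\eps_n^2}\quad\text{for all large $n$, almost surely.}
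\end{equation}

For i.i.d.\ data, Ghosal, Ghosh and van der Vaart (\cite{ggv}, Theorem 2.1) obtained rates in probability from an entropy bound and the prior mass of neighborhoods defined by two moments of the log-likelihood ratio. Their almost sure version (Theorem 2.2) uses bounded likelihood ratios and a growth condition on $n\eps_n^2$. Walker \cite{wal} and Walker, Lijoi and Pr\"unster \cite{wlp} developed a martingale approach based on sums of square roots of prior masses. For general observations, Ghosal and van der Vaart (\cite{gv}, Theorem 2) proved almost sure convergence given exponentially powerful tests, a rate $\eps_n\gtrsim n^{-\gamma}$, and moments of order $m>2/(1-2\gamma)$. Xing (\cite{xing}, Theorem 1) replaced the tests by an integration condition and the metric entropy by the Hausdorff $\alpha$-entropy of \cite{xr}. That theorem allows $n\eps_n^2\gtrsim\log n$, but uses an exponential moment. Kleijn \cite{kl} weakened the prior mass condition for convergence in probability. Mildner \cite{mil} recently gave almost sure rates for general Gibbs posteriors, assuming an almost sure deviation bound for the likelihood and a bound on $L_n(\Theta)$ whose failure probabilities are summable in $n$.

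All of these almost sure theorems sum error probabilities over every sample size. A second moment yields only the error $1/(n\eps_n^2)$, which is not summable. We instead group the sample sizes into blocks, as in proofs of the law of the iterated logarithm, and apply Ville's inequality \cite{ville} within each block. The decisive choice is to use blocks on which $n\eps_n^2$ doubles, however long they are. The errors $1/(n\eps_n^2)$ then form a geometric series.

Theorem \ref{t1} is the general result, and Xing's theorem is the case of blocks with one element. For accumulating data and a fixed prior, the local conditions need only $n\eps_n^2\gtrsim\log\log n$ (Corollary \ref{c1}). Global conditions need only $n\eps_n^2\to\infty$, with much larger neighborhoods (Theorem \ref{t2}). By Proposition \ref{p2}, no testing or integration hypothesis is needed for the conditional Hellinger distance, whatever the dependence. Theorem \ref{t3} gives the exact relation between moments and almost sure rates.

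Section 2 presents the general theorems, and Section 3 specializes them to independent observations and Markov chains. Section 4 gives two applications and three examples showing that our restrictions are needed. Proofs are deferred to the Appendix.

We write $a\lesssim b$ for an inequality up to a constant factor, $a\approx b$ when it holds both ways, and $P_0f$ for an expectation. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Further, $K(p,q)=\int p\log(p/q)$, $V_2(p,q)=\int p\log^2(p/q)$, and $N(\eps,A,d)$ is a covering number. All sets are assumed measurable, jointly in $(\omega,\theta)$ if they are random. Neighborhoods in prior mass conditions are assumed to have positive prior mass.

\section{General convergence rate theorems}

We first recall the theorem to be improved. The Hausdorff $\alpha$-constant $C(\eps,A,\alpha,e_n)$ is the infimum of $\sum_l\Pi_n(B_l)^\alpha$ over countable covers of $A$ by sets $B_l$, each contained in an $e_n$-ball of radius $\eps$. Its logarithm is the Hausdorff $\alpha$-entropy. Xing's integration condition reads as follows.

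\begin{ass}\label{a1}
For semimetrics $d_n,e_n$ there are $0<\alpha<1$, $K_1,K_2>0$ and $K_3\ge0$ such that, for all large $n$, all $\eps>0$ and all $A\subset\{\theta:d_n(\theta,\theta_0)>\eps\}$,
$$P_0L_n(A)^\alpha\le K_1e^{-K_2n\eps^2}C(\eps,A,\alpha,e_n)^{K_3}.$$
\end{ass}

It holds with $K_3=1$ when the tests of \cite{gv} exist (\cite{xing}, Proposition 1). The neighborhoods of \cite{xing} can be written as
$$W_n(\eps)=\{\theta:\,P_0R_n(\theta)^{-1/2}\le e^{3n\eps^2/2}\};$$
see the proof of Lemma 1 there. Theorem 1 of \cite{xing} asserts \eqref{goal} if Assumption \ref{a1} holds, $n\eps_n^2\ge c_0\log n$, and there are sets $\Theta_n$ and constants $c_1<K_2$, $c_2>1/c_0$ such that
\begin{equation}\label{loc}
C\bigl(j\eps_n,\{\theta\in\Theta_n:j\eps_n<d_n(\theta,\theta_0)\le2j\eps_n\},\alpha,e_n\bigr)^{K_3}\le e^{c_1j^2n\eps_n^2}\,\Pi_n(W_n(\eps_n))^\alpha
\end{equation}
for all large $j,n$, and $\sum_ne^{(3+2c_2)n\eps_n^2}\Pi_n(\Theta\setminus\Theta_n)/\Pi_n(W_n(\eps_n))<\infty$.

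We say that the data \emph{accumulate} on a set $I$ of sample sizes if, for $m<n$ in $I$, $X^{(m)}$ is a function of $X^{(n)}$ and this function carries $P_\theta^{(n)}$ to $P_\theta^{(m)}$ for every $\theta$. A \emph{block system} is a partition of $\mathbb N$ into nonempty finite sets $I_1,I_2,\dots$ such that, on each $I_k$, the data accumulate and $\Pi_n$ equals a single prior $\Pi_{(k)}$. One-point blocks always form such a system. Put $s_k=\min I_k$ and $t_k=\max I_k$.

To each block attach a number $a_k>0$, a set $\Theta_{(k)}\subset\Theta$ and an event $\Omega_{(k)}$, where almost surely $\Omega_{(k)}$ occurs for all large $k$. Let $\rho_n(\theta)\in[0,\infty)$ be a possibly random loss, which plays the role of $nd_n(\theta,\theta_0)^2$. For $n\in I_k$ define
$$A_{n,j}=\{\theta\in\Theta_{(k)}:\,j^2a_k<\rho_n(\theta)\le4j^2a_k\}$$
on $\Omega_{(k)}$, and $A_{n,j}=\emptyset$ off $\Omega_{(k)}$. We use a maximal form of the integration condition.

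\begin{ass}\label{a2}
There are $0<\alpha<1$, $K_0,\kappa>0$ and numbers $C_{k,j}$ such that, for all large $j$ and $k$,
$$P_0\max_{n\in I_k}L_n(A_{n,j})^\alpha\le K_0e^{-\kappa j^2a_k}C_{k,j}.$$
\end{ass}

The next two propositions verify it with explicit $C_{k,j}$.

\begin{prop}\label{p1}
Assumption \ref{a1} implies Assumption \ref{a2} for every block system, with $a_k=s_k\eps_{s_k}^2$, $\Theta_{(k)}=\Theta_{s_k}$, $\rho_n(\theta)=s_kd_{s_k}(\theta,\theta_0)^2$ for $n\in I_k$, $\kappa=K_2$, and $C_{k,j}$ equal to the left side of \eqref{loc} at $n=s_k$.
\end{prop}

By a \emph{process} we mean observations $X^{(n)}=(X_0,\dots,X_n)$ such that $X_i$, $i\ge1$, has a conditional density $p_{\theta,i}(\cdot|X^{(i-1)})$ relative to a $\sigma$-finite measure $\mu_i$. The law of $X_0$ does not depend on $\theta$; an informative initial value can be counted as $X_1$. Nothing is assumed about the dependence. A \emph{predictor} is any sequence $q=(q_i)$ of such conditional densities, so every $\theta$ is a predictor. Let $h$ be either $H$ or the total variation distance $\frac12\|p-q\|_1$, and define the random semimetric
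$$\bar d_n(q,q')^2=\frac1n\sum_{i=1}^nh\bigl(q_i(\cdot|X^{(i-1)}),q_i'(\cdot|X^{(i-1)})\bigr)^2.$$

Let $I$ be finite, with $\Pi_n=\Pi$ on $I$, and let $(A_n)_{n\in I}$ be random subsets of $\Theta$. The \emph{sequential Hausdorff $\alpha$-constant} $S(u,(A_n),\alpha)$ is the infimum of $\sum_l\Pi(B_l)^\alpha$ over countable families of nonrandom sets $B_l$ and predictors $q_l$ with the following property. Almost surely, for each $n\in I$ and $\theta\in A_n$ there is an $l$ such that
$$\theta\in B_l\quad\text{and}\quad n\bar d_n(\theta,q_l)^2\le u.$$
The index $l$ may depend on the data. This combines the constant of \cite{xr} with the sequential covers of Rakhlin, Sridharan and Tewari \cite{rst}; Hellinger versions of those covers are used for prediction in \cite{jpr}.

Since $n\bar d_n^2$ is nondecreasing in $n$, ordinary covers are a special case. Let $t=\max I$, let all $A_n$ lie in a nonrandom set $A$, and suppose that $\bar d_t$ is bounded by a nonrandom semimetric $d'$ whenever some $A_n$ is nonempty. Then
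\begin{equation}\label{cov}
S(t\eps^2,(A_n),\alpha)\le C(\eps,A,\alpha,d')\le N(\eps,A,d').
\end{equation}

\begin{prop}\label{p2}
For every process, $0<\alpha<1$, $u>0$ and random sets $A_n\subset\{\theta:n\bar d_n(\theta,\theta_0)^2>u\}$,
$$P_0\max_{n\in I}L_n(A_n)^\alpha\le(1-\alpha)^{-2}\,e^{-\alpha(1-\alpha)u/32}\,S\bigl(u/324,(A_n),\alpha\bigr).$$
Hence Assumption \ref{a2} always holds for $\rho_n(\theta)=n\bar d_n(\theta,\theta_0)^2$, with $\kappa=\alpha(1-\alpha)/32$ and $C_{k,j}=S(j^2a_k/324,(A_{n,j})_{n\in I_k},\alpha)$.
\end{prop}

Random Hellinger losses were used earlier for posteriors in Brownian semimartingale models \cite{mvz}, and for test-based estimators of transition densities \cite{sart}. We can now state the general theorem.

\begin{thm}\label{t1}
Let Assumption \ref{a2} hold, and let $\sum_ke^{-c_3a_k}<\infty$ for some $c_3>0$. Suppose that there are $c>0$, $c_1<\kappa$, a summable sequence $\delta_k$ and sets $U_{(k)}$ such that, for all large $j$ and $k$,
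\begin{align}
P_0\bigl(\Omega_{(k)}\cap\{\min_{n\in I_k}R_n(\theta)<e^{-ca_k}\}\bigr)&\le\delta_k\qquad(\theta\in U_{(k)}),\label{nb}\\
C_{k,j}&\le e^{c_1j^2a_k}\,\Pi_{(k)}(U_{(k)})^\alpha.\label{ent}
\end{align}
Then for every $b>0$ there is an $r$ such that, almost surely, for all large $k$ and all $n\in I_k$,
$$\Pi_n\bigl(\theta\in\Theta_{(k)}:\rho_n(\theta)>r^2a_k\,\big|\,X^{(n)}\bigr)\le e^{-ba_k}.$$
The same bound holds for $\Pi_n(\Theta\setminus\Theta_{(k)}|X^{(n)})$ if in addition
\begin{equation}\label{sieve}
\sum_ke^{(b+c)a_k}\,\Pi_{(k)}(\Theta\setminus\Theta_{(k)})\big/\Pi_{(k)}(U_{(k)})<\infty.
\end{equation}
\end{thm}

To recover Xing's theorem, take $I_k=\{k\}$ in Proposition \ref{p1} and $U_{(k)}=W_k(\eps_k)$. For $1/c_0<c'<c_2$, Markov's inequality gives \eqref{nb} with $c=3+2c'$ and $\delta_k=e^{-c'a_k}$, and \eqref{sieve} holds with $b=2(c_2-c')$.

Longer blocks give more. \emph{From now on, unless the contrary is stated, the data accumulate on $\mathbb N$ and $\Pi_n=\Pi$.} Fix $c>0$, events $\Omega_n$ which almost surely occur for all large $n$ (for instance $\Omega_n=\Omega$), and a nonincreasing function $g\ge0$ with $\int_1^\infty g(t)\,dt/t<\infty$. Put
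$$U_n(\eps)=\bigl\{\theta:\,P_0\bigl(\Omega_n\cap\{R_n(\theta)<e^{-cn\eps^2}\}\bigr)\le g(n\eps^2)\bigr\}.$$
Conditions on the lower tail of the likelihood ratio also underlie remote contiguity \cite{kl}. For $c=3+2c'$ and $g(t)=e^{-c't}$, the set $U_n(\eps)$ contains $W_n(\eps)$. For $c=2$ and $g(t)=t^{-m/2}$, it contains the neighborhood $B_n(\theta_0,\eps;m)$ of \cite{gv}, on which $-\log R_n(\theta)$ has mean at most $n\eps^2$ and $m$th absolute central moment at most $(n\eps^2)^{m/2}$. Every $m>1$ is allowed.

\begin{cor}\label{c1}
Let Assumption \ref{a1} hold, and let $d_m(\cdot,\theta_0)\lesssim d_n(\cdot,\theta_0)$ and $\eps_m\approx\eps_n$ for $n\le m\le2n$. Suppose that $n\eps_n^2\ge c_0\log\log n$ for some $c_0>0$ and all large $n$, and that $\sum_kg(2^k\eps_{2^k}^2)<\infty$. Suppose also that \eqref{loc} holds for some $c_1<K_2$ with $U_{2n}(\eps_n)$ in place of $W_n(\eps_n)$, and that
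$$\Pi(\Theta\setminus\Theta_n)\le e^{-c_2n\eps_n^2}\,\Pi(U_{2n}(\eps_n))$$
for some $c_2>2c+2/c_0$ and all large $n$. Then \eqref{goal} holds.
\end{cor}

For Xing's neighborhoods the series involving $g$ converges automatically if we take $c'>1/c_0$, and $W_{2n}(\eps)=W_n(\eps)$ for i.i.d.\ data. Example 1 in Section 4.3 shows that $\log\log n$ cannot be lowered. Under a global entropy condition, such as that of Theorem 2 in \cite{xing}, even this term disappears.

\begin{thm}\label{t2}
Let $n\eps_n^2\to\infty$, arbitrarily slowly, and let $\Theta_n\subset\Theta$. Consider either of the following cases.
\begin{itemize}
\item[(a)] Assumption \ref{a1} holds with $K_3=1$ for fixed semimetrics $d_n=d$ and $e_n=d'$ with $d\lesssim d'$. Put $C_n=C(\eps_n,\Theta_n,\alpha,d')$.
\item[(b)] The observations form an arbitrary process, $d_n=\bar d_n$ and $0<\alpha<1$. Put $C_n=S(n\eps_n^2,A_n,\alpha)$, where $I=\{n\}$ and $A_n$ equals $\Theta_n$ on $\Omega_n$ and is empty otherwise.
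\end{itemize}
Suppose that, for some $c_1<\infty$ and $c_2>c$ and all large $n$,
$$C_n\le e^{c_1n\eps_n^2}\,\Pi(U_n(\eps_n))^\alpha,\qquad\Pi(\Theta\setminus\Theta_n)\le e^{-c_2n\eps_n^2}\,\Pi(U_n(\eps_n)).$$
Then \eqref{goal} holds.
\end{thm}

No monotonicity or other regularity of $\eps_n$ is required.

\section{Some special cases}

For a process the prior mass condition can be checked one observation at a time. Throughout, $\psi$ is a function on $[1,\infty)$ such that $\psi(1)=1$, $\psi(t)/t$ is nondecreasing and $\psi(t)/t^2$ is nonincreasing. With $\psi(\infty)=\infty$, set
$$V_\psi(p,q)=H(p,q)^2+\int_{\log(p/q)>1}p\,\psi\Bigl(\log\frac pq\Bigr).$$
Always $V_\psi\le K+V_2$. For $\psi(t)=t$ we have $K/5\le V_\psi\le4K$, as noted after the proof of the next proposition.

\begin{prop}\label{p3}
For a process, put $D_t(\theta)=\sum_{i=1}^tV_\psi\bigl(p_{\theta_0,i}(\cdot|X^{(i-1)}),p_{\theta,i}(\cdot|X^{(i-1)})\bigr)$. For all $t$, $v>0$ and $a\ge1$,
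$$P_0\bigl(D_t(\theta)\le v,\ \min_{n\le t}R_n(\theta)<e^{-5v-a}\bigr)\le12\,v/\psi(a).$$
\end{prop}

Thus, if $\int_1^\infty dt/\psi(t)<\infty$, we may take $c=6$ and $g(t)=12t/\psi(t)$ for $t\ge1$. For $n\eps^2\ge1$ this gives
\begin{equation}\label{incl}
\{\theta:\,D_n(\theta)\le n\eps^2\text{ on }\Omega_n\}\subset U_n(\eps).
\end{equation}

\subsection{Independent observations}

\noindent{\it 3.1.1 The classical conditions.} For independent observations $\bar d_n$ is nonrandom. Theorem \ref{t2}(b), with \eqref{cov}, $c=2$ and $g(t)=1/t$, gives at once the following.

\begin{cor}\label{c2}
Let $n\eps_n^2\to\infty$. Let $B_n$ be the set of $\theta$ for which the averages over $i\le n$ of $K(p_{\theta_0,i},p_{\theta,i})$ and of $V_2(p_{\theta_0,i},p_{\theta,i})$ are at most $\eps_n^2$. If, for some $C$ and all large $n$,
$$\log N(\eps_n,\Theta_n,\bar d_n)\lesssim n\eps_n^2,\qquad\Pi(B_n)\ge e^{-Cn\eps_n^2},\qquad\Pi(\Theta\setminus\Theta_n)\le e^{-(C+4)n\eps_n^2},$$
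then \eqref{goal} holds for $d_n=\bar d_n$.
\end{cor}

In the i.i.d.\ case these are the hypotheses of Theorem 2.1 of \cite{ggv}. So every Hellinger or total variation rate obtained from that theorem for a fixed prior is an almost sure rate.

\bigskip
\noindent{\it 3.1.2 The exact almost sure rate.} Let $\eta$ be positive and nonincreasing on $[1,\infty)$, with
$$0<\inf_t\eta(2t)/\eta(t)\le\sup_t\eta(2t)/\eta(t)<1.$$
Let $\mathcal M(\eta,\psi)$ be the class of i.i.d.\ models, each with a true parameter and a fixed prior, such that for some $C$ and all large $t$ there are sets $\Theta^t$ with
\begin{gather*}
\log N(\eta(t),\Theta^t,H)\le Ct,\qquad\Pi(\Theta\setminus\Theta^t)\le e^{-(C+7)t},\\
\Pi\bigl(\theta:V_\psi(p_{\theta_0},p_\theta)\le\eta(t)^2\bigr)\ge e^{-Ct}.
\end{gather*}
In this notation the usual inequality for a rate in probability is $\eps_n\ge\eta(n\eps_n^2)$.

\begin{thm}\label{t3}
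Let $\eps_n\to0$. Suppose that, for large $n$, $\eps_n$ is nonincreasing, $n\eps_n^2\ge1$ is nondecreasing, and $\eps_n\ge\eta(n\eps_n^2)$. Then $\eps_n$ is an almost sure Hellinger rate for every member of $\mathcal M(\eta,\psi)$ if and only if
\begin{equation}\label{series}
\sum_n\frac{\eta(n\eps_n^2)^2}{\psi(n\eps_n^2)}<\infty.
\end{equation}
If the series converges, \eqref{goal} holds. If it diverges, there is a member with countable $\Theta=\Theta^t$ for which, almost surely,
$$\limsup_{n\to\infty}\Pi\bigl(\theta:H(p_\theta,p_{\theta_0})>r\eps_n\,\big|\,X^{(n)}\bigr)=1\quad\text{for every }r.$$
\end{thm}

Take $\eta(t)=t^{-\beta}$ with $\beta>0$, which corresponds to the rate $n^{-\beta/(2\beta+1)}$. Substituting $t=n^{1/(2\beta+1)}$ in \eqref{series}, we see that this rate holds almost surely throughout the class if and only if
$$\int_1^\infty\frac{dt}{\psi(t)}<\infty.$$
So a moment of order $t(\log t)^{1+\delta}$, $\delta>0$, is enough, and one of order $t\log t$ is not. For Kullback--Leibler neighborhoods, $\psi(t)=t$, the rate $n^{-\beta/(2\beta+1)}(\log n)^q$ is guaranteed almost surely if and only if $q>1/(4\beta+2)$.

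\subsection{Markov chains}

Let the process be a Markov chain with transition densities $p_\theta(y|x)$, and take $h=H$. The Markov chain theorems of \cite{gv} and \cite{xing} bound the transitions of every parameter from above and below by multiples of one measure. We need no such bounds, nor stationarity or mixing. In exchange we use a weighted uniform distance.

Let $w>0$ be a function such that, almost surely, $\sum_{i=0}^{n-1}w(X_i)^2\le n$ for all large $n$. The choice $w=1$ is always possible. Define
\begin{gather*}
e_w(\theta,\theta')=\sup_xH\bigl(p_\theta(\cdot|x),p_{\theta'}(\cdot|x)\bigr)/w(x),\\
B_w(\eps)=\bigl\{\theta:V_\psi\bigl(p_{\theta_0}(\cdot|x),p_\theta(\cdot|x)\bigr)\le\eps^2w(x)^2\text{ for all }x\bigr\}.
\end{gather*}

\begin{cor}\label{c3}
Let $\int_1^\infty dt/\psi(t)<\infty$ and $n\eps_n^2\to\infty$. If, for some $C$ and all large $n$,
$$\log N(\eps_n,\Theta_n,e_w)\le Cn\eps_n^2,\quad\Pi(B_w(\eps_n))\ge e^{-Cn\eps_n^2},\quad\Pi(\Theta\setminus\Theta_n)\le e^{-(C+7)n\eps_n^2},$$
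then \eqref{goal} holds for $\bar d_n$. If moreover the true transition kernel dominates, at every $x$, a measure $\nu$ with $\int w^2d\nu<\infty$, then \eqref{goal} also holds for
$$d_\nu(\theta,\theta')=\Bigl(\int H\bigl(p_\theta(\cdot|x),p_{\theta'}(\cdot|x)\bigr)^2\,d\nu(x)\Bigr)^{1/2}.$$
\end{cor}

\section{Applications}

In 4.1 and 4.2 we take $h=H$ and $\psi(t)=t^2$. Two unit-variance normal densities whose means differ by $\Delta$ satisfy $H^2=2(1-e^{-\Delta^2/8})$ and $V_\psi\le3\Delta^2/2+\Delta^4/4$.

\bigskip
\noindent{\it 4.1. Nonlinear autoregression.} Let $X_i=f(X_{i-1})+\xi_i$, where the errors are independent with the standard normal density $\phi$ and the law of $X_0$ does not depend on $f$. Let $f$ range over the class $\mathcal F$ of functions on $\mathbb R$ with $|f|\le M$ and Lipschitz constant at most $M$. No two-sided bound on the transition densities is available, since $\phi(y-a)/\phi(y-a')$ is unbounded in $y$ for $a\ne a'$.

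Because $|X_i|\le M+|\xi_i|$, the strong law shows that $w(x)=w_0(1+x^2)$ is admissible for small $w_0$. Here $e_w(f,f')\approx\sup|f-f'|/w$. On a unit interval, the uniform entropy of $\mathcal F$ at any scale $\delta>0$ is $\lesssim1/\delta$, and it is zero for $\delta\ge M$. Hence
$$\log N(\eps,\mathcal F,e_w)\lesssim\sum_{m\in\mathbb Z}\frac1{\eps(1+m^2)}\lesssim\frac1\eps.$$
In the manner of the net priors of \cite{ggv}, let $\Pi$ give weight $2^{-m}$, $m\ge1$, to the uniform distribution on a minimal $2^{-m}$-net of $(\mathcal F,e_w)$. Then $-\log\Pi(B_w(\eps))\lesssim1/\eps$ for small $\eps$ and every true $f_0\in\mathcal F$.

Corollary \ref{c3} gives the almost sure rate $n^{-1/3}$, both in the empirical $L_2$-norm and in $L_2(\nu)$ with $d\nu=\phi(|y|+M)\,dy$. For step function priors and other Gaussian weights, \cite{gv} and \cite{xing} state the rates $n^{-1/3}(\log n)^{1/2}$ and $n^{-1/3}(\log n)^{1/6}$, respectively.

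\bigskip
\noindent{\it 4.2. Gaussian priors under sequential design.} Let $X_i=f(z_i)+\xi_i$, where $z_i\in[0,1]^d$ is any measurable function of the past. Let $\Pi$ be a centered Gaussian measure on $C[0,1]^d$, with reproducing kernel Hilbert space $\mathbb H$ and with $f_0$ in its support. Suppose that $\eps_n\to0$, $n\eps_n^2\to\infty$ and
$$\inf\{\|u\|_{\mathbb H}^2:\|u-f_0\|_\infty<\eps_n\}-\log\Pi(\|f\|_\infty<\eps_n)\le n\eps_n^2.$$
By Theorem 2.1 of \cite{vz}, $\Pi(\|f-f_0\|_\infty<2\eps_n)\ge e^{-n\eps_n^2}$, and for large $n$ there are sets $\Theta_n$ with
$$\log N(3\eps_n,\Theta_n,\|\cdot\|_\infty)\lesssim n\eps_n^2,\qquad\Pi(\Theta\setminus\Theta_n)\le e^{-64n\eps_n^2}.$$
In view of \eqref{cov} and \eqref{incl}, Theorem \ref{t2}(b) applies to $3\eps_n$ with $c=6$ and $c_2=7$. Thus, for every design rule, $\eps_n$ is an almost sure rate for the distance $\bigl(n^{-1}\sum_{i\le n}\min\{1,(f-f_0)^2(z_i)\}\bigr)^{1/2}$.

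\bigskip
\noindent{\it 4.3. Sharpness of the conditions.}

\medskip
\noindent{\it Example 1 (the iterated logarithm).} Let the $X_i$ be i.i.d.\ $N(\theta,1)$, with $\theta_0=0$, $\Pi=N(0,1)$, $d_n=|\theta-\theta'|$ and $e_n=4d_n$. One-sided tests based on $\bar X_n$ give Assumption \ref{a1} with $K_3=1$. We have $W_n(\eps)=[-2\eps,2\eps]$, and the shell in \eqref{loc} is covered by four balls and has prior mass $\lesssim j\eps_n$. So \eqref{loc} holds with $\Theta_n=\mathbb R$ whenever $\eps_n\to0$ and $n\eps_n^2\ge1$.

The posterior median is $n\bar X_n/(n+1)$. By the law of the iterated logarithm, $\eps_n$ is not an almost sure rate if $n\eps_n^2=o(\log\log n)$. If a fresh sample is drawn for each $n$, as under the product measure of \cite{xing}, the second Borel--Cantelli lemma rules out $n\eps_n^2=o(\log n)$. Accumulation of the data is therefore needed to go below $\log n$.

\medskip
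\noindent{\it Example 2 (changing priors).} Corollary \ref{c2} fails at every rate if the prior may change with each $n$. Let $\eps_n\to0$ and $n\eps_n^2\to\infty$, and put $\sigma_n=n\eps_n$. Observe i.i.d.\ pairs $(Z,Y)$ with independent coordinates. Under $\theta_0$, $Y\sim N(0,1)$ and $P_0(Z=m)=1/(4m^2)$ for $m\ge1$, with the remaining mass at $0$.

The parameter $u_n$ multiplies the probability of $Z=n$ by $e^{-\sigma_n}$ and moves the removed mass to $0$. The parameter $v_n$ changes only the mean of $Y$, to $\sqrt{\eps_n}$. Let $\Pi_n$ be uniform on $\Theta_n=\{u_n,v_n\}$. At $u_n$ we have $K\le\eps_n/(4n)$ and $V_2\le(\eps_n^2+n^{-4})/4$, so the three conditions of Corollary \ref{c2} hold.

Since $\sum_iP_0(Z_i\ge i)=\infty$, almost surely there are infinitely many $n$ with $n\in\{Z_1,\dots,Z_n\}$. For these $n$, $R_n(u_n)\le2e^{-\sigma_n}$. On the other hand $R_n(v_n)=e^{-(1/2+o(1))\sigma_n}$ almost surely, because $\sigma_n\ge\sqrt n$ for large $n$. Along this subsequence the posterior concentrates on $v_n$, whose distance from $\theta_0$ is of order $\sqrt{\eps_n}$.

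\medskip
\noindent{\it Example 3 (covers along the observed path).} In Theorem \ref{t2}(b), $C_n$ cannot be replaced by a sure bound on the random number $N(\eps_n,\Theta_n,\bar d_n)$. Let $\theta_0$ be fair coin tossing, with prior mass $1/2$, and spread the other half uniformly over binary sequences $\theta$. Such a $\theta$ predicts its own next digit with certainty as long as all past data agree with it, and predicts $1$ afterwards.

Along any path of length $n$ there are at most $n+2$ distinct sequences of predictions, so $N(\eps,\Theta,\bar d_n)\le n+2$. Yet $L_n(\Theta\setminus\{\theta_0\})=1/2$, and for $h=H$ we have $\bar d_n(\theta,\theta_0)^2=2-\sqrt2$ whenever $\theta\ne\theta_0$. The posterior is inconsistent.

\section{Appendix}

Within a block, $R_n(\theta)$ is a nonnegative supermartingale with mean at most one. Indeed, if $m<n$ and $E\subset\{p_{\theta_0}^{(m)}>0\}$, then
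$$P_0\bigl[R_n(\theta)1_E(X^{(m)})\bigr]\le P_\theta^{(m)}(E)=P_0\bigl[R_m(\theta)1_E(X^{(m)})\bigr].$$
By Fubini's theorem, $L_n(B)$ is a supermartingale with mean at most $\Pi_n(B)$ for every nonrandom $B$. We record some standard consequences.

\begin{lem}\label{l1}
Let $M_n$ be a nonnegative supermartingale on a finite index set with first element $s$ and last element $t$. For $x,y>0$ and $0<\alpha<1$:
\begin{itemize}
\item[(i)] $P_0(\max M_n\ge x)\le P_0M_s/x$ and $P_0\max M_n^\alpha\le P_0M_s^\alpha/(1-\alpha)$;
\item[(ii)] $P_0(\min M_n<y,\ M_t\ge ye^x)\le e^{-x}$.
\end{itemize}
\end{lem}

\begin{proof}
By Ville's inequality, the conditional probability of $\{\max M_n\ge x\}$ at time $s$ is at most $\min(1,M_s/x)$. This gives the first bound in (i), and integration against $\alpha x^{\alpha-1}dx$ gives the second. For (ii), let $T$ be the first index with $M_T<y$. Optional stopping yields $P_0[M_t1_{\{T\le t\}}]\le y$, and Markov's inequality applies.
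\end{proof}

Part (ii) carries a lower bound on the likelihood backwards in time: for $\theta\in U_t(\eps)$ and $x>0$,
\begin{equation}\label{back}
P_0\bigl(\Omega_t\cap\{\min_{n\le t}R_n(\theta)<e^{-ct\eps^2-x}\}\bigr)\le g(t\eps^2)+e^{-x}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p1}]
For $n\in I_k$, all $A_{n,j}$ lie in the nonrandom shell $A$ appearing in \eqref{loc} at time $s_k$. By Lemma \ref{l1}(i), $P_0\max_{n\in I_k}L_n(A)^\alpha\le P_0L_{s_k}(A)^\alpha/(1-\alpha)$. Now apply Assumption \ref{a1} with $\eps=j\eps_{s_k}$.
\end{proof}

The next lemma is a one-observation form of the robust tests of Le Cam and Birg\'e (see \cite{gv}, Lemma 2). The bounded function $\zeta$ in its proof is the one used for $\rho$-estimation by Baraud and Birg\'e \cite{bb}.

\begin{lem}\label{l2}
For densities $p,q$ there is a function $\tau:\{p>0\}\to(0,\infty)$ such that $\int_{p>0}p\tau\le1$ and, for every density $f$,
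$$\int_{p>0}f/\tau\le\exp\bigl(-h(p,f)^2/16+10\,h(q,f)^2\bigr).$$
\end{lem}

\begin{proof}
Put $x=h(p,q)$ and $y=h(q,f)$. Since $x^2\ge h(p,f)^2/2-y^2$, it suffices to obtain the bound $\exp(-x^2/8+9y^2)$.

Let $h=H$. Put $s=(\sqrt p+\sqrt q)/2$, $\zeta=(\sqrt q-\sqrt p)/(2s)$ with $0/0=0$, and $\tau=s/\sqrt p$. Then $\int_{p>0}p\tau=(1+\int\sqrt{pq})/2\le1$, $|\zeta|\le1$, and $1/\tau=1-\zeta$ on $\{p>0\}$. Moreover $q=s^2(1+\zeta)^2$, $\int s^2\zeta=0$ and $\int s^2\zeta^2=x^2/4$. Therefore
$$\int q\zeta=\int s^2(2\zeta^2+\zeta^3)\ge x^2/4.$$
Write $f-q=(\sqrt f-\sqrt q)^2+2\sqrt q(\sqrt f-\sqrt q)$ and note that $|\zeta|\sqrt q\le|\sqrt q-\sqrt p|$. The Cauchy--Schwarz inequality gives
$$\int f\zeta\ge x^2/4-2xy-y^2\ge x^2/8-9y^2.$$
The claim follows from $\int_{p>0}f/\tau\le1-\int f\zeta$.

For total variation, let $E=\{q>p\}$ and $\tau=\exp\bigl(x(1_E-\int_Ep)-x^2/8\bigr)$. We have $\int_Ef-\int_Ep\ge x-y$. Hoeffding's lemma gives $\int p\tau\le1$ and
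$$\int f/\tau\le\exp\bigl(-x(x-y)+x^2/4\bigr)\le\exp(-x^2/8+9y^2).\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Take a family $(B_l,q_l)$ as in the definition of $S(u/324,(A_n),\alpha)$, and put $\lambda=1-\alpha$. Let $\tau_{l,i}$ be the function of Lemma \ref{l2} for the $i$th conditional densities of $\theta_0$ and $q_l$. Its explicit form shows that it is jointly measurable in the past and the new observation. Then $T_{l,n}=\prod_{i=1}^n\tau_{l,i}(X_i)$ is a supermartingale starting from one.

Jensen's inequality gives $\int_{p>0}f\tau^{-\lambda}\le(\int_{p>0}f/\tau)^\lambda$. The increments of $n\bar d_n^2$ are determined by the past. So, by Lemma \ref{l2},
$$Q_{l,n}(\theta)=R_n(\theta)\,T_{l,n}^{-\lambda}\exp\Bigl(\frac{\lambda}{16}n\bar d_n(\theta,\theta_0)^2-10\lambda n\bar d_n(\theta,q_l)^2\Bigr)$$
is a supermartingale starting from one, for every $\theta$. Hence $M_{l,n}=\int_{B_l}Q_{l,n}\,d\Pi$ is a supermartingale starting from $\Pi(B_l)$.

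Each $\theta\in A_n$ has an index $l$ with $\theta\in B_l$ and $n\bar d_n(\theta,q_l)^2\le u/324$. As $1/16-10/324\ge1/32$, this index satisfies $R_n(\theta)\le e^{-\lambda u/32}T_{l,n}^\lambda Q_{l,n}(\theta)$. Summing over all $l$ removes the dependence of the index on the data:
$$L_n(A_n)\le e^{-\lambda u/32}\sum_lT_{l,n}^\lambda M_{l,n}\qquad(n\in I).$$
Let stars denote maxima over $n\in I$, and put $\beta=\alpha(1+\lambda)=1-(1-\alpha)^2$. By H\"older's inequality and Lemma \ref{l1}(i),
$$P_0\bigl[(T_l^*)^{\alpha\lambda}(M_l^*)^\alpha\bigr]\le\bigl(P_0(T_l^*)^\beta\bigr)^{\frac\lambda{1+\lambda}}\bigl(P_0(M_l^*)^\beta\bigr)^{\frac1{1+\lambda}}\le\frac{\Pi(B_l)^\alpha}{(1-\alpha)^2}.$$
It remains to use the subadditivity of $x^\alpha$ and take the infimum over the families.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $m_k=\Pi_{(k)}(U_{(k)})$ and $G_k=\{\theta\in U_{(k)}:\min_{n\in I_k}R_n(\theta)<e^{-ca_k}\}$. By \eqref{nb}, Fubini's theorem and Markov's inequality,
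$$P_0\bigl(\Omega_{(k)}\cap\{\Pi_{(k)}(G_k)>m_k/2\}\bigr)\le2\delta_k.$$
The Borel--Cantelli lemma shows that, almost surely, for all large $k$,
\begin{equation}\label{den}
\min_{n\in I_k}L_n(\Theta)\ge\tfrac12e^{-ca_k}m_k.
\end{equation}

Put $y_k=\frac12e^{-(b+c)a_k}m_k$ and let $r$ be a large integer. On $\Omega_{(k)}$, the set $\{\theta\in\Theta_{(k)}:\rho_n(\theta)>r^2a_k\}$ equals $\bigcup_{j\ge r}A_{n,j}$. Assumption \ref{a2} and \eqref{ent} give
$$P_0\Bigl(\max_{n\in I_k}L_n\Bigl(\bigcup_{j\ge r}A_{n,j}\Bigr)>y_k\Bigr)\le2K_0e^{\alpha(b+c)a_k}\sum_{j\ge r}e^{-(\kappa-c_1)j^2a_k}.$$
Since $a_k\to\infty$, the right side is $O(e^{-c_3a_k})$ once $(\kappa-c_1)r^2\ge\alpha(b+c)+c_3$. The first assertion follows from the Borel--Cantelli lemma and \eqref{den}.

Finally, Lemma \ref{l1}(i) gives
$$P_0\bigl(\max_{n\in I_k}L_n(\Theta\setminus\Theta_{(k)})>y_k\bigr)\le\Pi_{(k)}(\Theta\setminus\Theta_{(k)})/y_k.$$
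This is summable under \eqref{sieve}, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Use Proposition \ref{p1} with the blocks $[2^k,2^{k+1})\cap\mathbb N$. Then $\sum_ke^{-xa_k}<\infty$ for every $x>1/c_0$. For $n=2^k$ take $U_{(k)}=U_{2n}(\eps_n)$ and $\Omega_{(k)}=\Omega_{2n}$. Choose $x>1/c_0$ and $b>0$ with $c_2-2c-x-b>1/c_0$. By \eqref{back}, condition \eqref{nb} holds with $2c+x$ in place of $c$ and $\delta_k=g(a_k)+e^{-xa_k}$. Conditions \eqref{ent} and \eqref{sieve} follow from the hypotheses. For $m\in I_k$ we have $m\eps_m^2\approx a_k$ and $md_m(\theta,\theta_0)^2\lesssim\rho_m(\theta)$, so Theorem \ref{t1} yields \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $I_1,I_2,\dots$ be the nonempty sets among
$$\{n:\,2^{m-1}<n\eps_n^2\le2^m\},\qquad m\in\mathbb Z,$$
listed by increasing $m$. They are finite because $n\eps_n^2\to\infty$. With $t=t_k$ put
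$$a_k=t\eps_t^2,\qquad\Theta_{(k)}=\Theta_t,\qquad\Omega_{(k)}=\Omega_t,\qquad U_{(k)}=U_t(\eps_t),$$
and let $\rho_n(\theta)=nd_n(\theta,\theta_0)^2$. Then $a_k/2<n\eps_n^2<2a_k$ on $I_k$. The $a_k$ lie in distinct dyadic intervals, so $\sum_kg(a_k)<\infty$ and $\sum_ke^{-xa_k}<\infty$ for all $x>0$.

Put $b=(c_2-c)/3$. By \eqref{back}, condition \eqref{nb} holds with $c+b$ in place of $c$ and $\delta_k=g(a_k)+e^{-ba_k}$. For large $k$ the terms of \eqref{sieve} are then at most $e^{-ba_k}$. It remains to verify Assumption \ref{a2} with some $\kappa>0$ and $C_{k,j}=C_t$. Indeed, \eqref{ent} then holds with the constant $\kappa/2$ as soon as $\kappa j^2/2\ge c_1$, and Theorem \ref{t1} gives \eqref{goal}.

In case (b), we have $n\bar d_n^2\le t\bar d_t^2$ on $I_k$. Hence any family admissible for $C_t$ is admissible for $S(j^2a_k/324,(A_{n,j})_{n\in I_k},\alpha)$ when $j\ge18$, and Proposition \ref{p2} applies.

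In case (a), let $d\le\gamma d'$ and $j\ge\max(2,4\gamma)$. Cover $\Theta_t$ by sets $B_l$ lying in $d'$-balls of radius $\eps_t$. For each $l$, let $m=m_l$ be the first $n\in I_k$ for which $B_l$ meets the nonrandom set $\{\rho_n>j^2a_k\}$; discard $B_l$ if there is no such $n$. Put $\eps=\frac j2\sqrt{a_k/m}$, so that $\eps\ge j\eps_t/2$.

The set $B_l$ has $d$-diameter at most $2\gamma\eps_t\le\eps$ and contains a point at distance more than $2\eps$ from $\theta_0$. So $B_l\subset\{d(\theta,\theta_0)>\eps\}$. Also $C(\eps,B_l,\alpha,d')\le\Pi(B_l)^\alpha$, since $\eps\ge\eps_t$. Assumption \ref{a1} at time $m_l$ and Lemma \ref{l1}(i) give
$$P_0\max_{n\in I_k,\ n\ge m_l}L_n(B_l)^\alpha\le\frac{K_1}{1-\alpha}\,e^{-K_2j^2a_k/4}\,\Pi(B_l)^\alpha.$$
For $n<m_l$ the set $A_{n,j}$ does not meet $B_l$. Summing over $l$ and taking the infimum over covers proves Assumption \ref{a2} with $\kappa=K_2/4$.
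\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
For $\ell\in(-\infty,\infty]$ put $z=e^{-\ell/2}$, and let $\xi=\max(\ell,-1)$ if $\ell\le a$ and $\xi=0$ otherwise. We claim that
\begin{align*}
\xi&\le2(1-z)+4(1-z)^2+\psi(\ell)1_{\{\ell>1\}},\\
\xi^2&\le11(1-z)^2+\frac{a^2}{\psi(a)}\,\psi(\ell)1_{\{\ell>1\}}.
\end{align*}
For $|\ell|\le1$, use $\ell\le2(1/z-1)=2(1-z)+2(1-z)^2/z$ and $|\ell|\le2\sqrt e\,|1-z|$. For $\ell<-1$, use $-1\le2(1-z)+(1-z)^2$ and $z>\sqrt e$. For $\ell>1$, use $z<1$, $\ell\le\psi(\ell)$ and the monotonicity of $t^2/\psi(t)$.

Apply this to $\ell_i=\log(p_{\theta_0,i}/p_{\theta,i})(X_i|X^{(i-1)})$, and call the truncated variable $\xi_i$. Let $\Delta_i$ be the $i$th term of $D_t(\theta)$, and let $E_i$ denote expectation given $X^{(i-1)}$. If $H_i$ is the $i$th conditional Hellinger distance, then $2E_i(1-z)=H_i^2$ and $E_i(1-z)^2\le H_i^2$. Since $\psi(a)\le a^2$, we obtain
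$$E_i\xi_i\le5\Delta_i,\qquad E_i\xi_i^2\le11a^2\Delta_i/\psi(a),\qquad E_i1_{\{\ell_i>a\}}\le\Delta_i/\psi(a).$$

The indicators $\chi_i=1_{\{D_i(\theta)\le v\}}$ are determined by $X^{(i-1)}$, and $\sum_i\chi_i\Delta_i\le v$. On the event in the proposition, $\chi_i=1$ for all $i\le t$. So either $\chi_i=1$ and $\ell_i>a$ for some $i\le t$, or
$$\max_{n\le t}\sum_{i\le n}\chi_i(\xi_i-E_i\xi_i)>a.$$
The first alternative has probability at most $v/\psi(a)$. By Kolmogorov's inequality for martingales, the second has probability at most $11v/\psi(a)$.
\end{proof}

For $\psi(t)=t$, the first pointwise inequality above also holds with $\ell$ in place of $\xi$, and gives $K\le5V_\psi$. Conversely, $H^2\le K$ and $\ell1_{\{\ell>1\}}\le e(\ell-1+e^{-\ell})$ give $V_\psi\le4K$.

\begin{proof}[Proof of Theorem \ref{t3}]
Put $b_n=n\eps_n^2$ and $\Phi=\psi/\eta^2$. The function $\Phi$ is increasing, and $2\Phi(t)\le\Phi(2t)\le D\Phi(t)$ for a constant $D$. Also $\eta(t)\gtrsim t^{-p}$ for some $p$, so $b_n\ge n\eta(b_n)^2$ forces $b_n$ to grow at least like a positive power of $n$.

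Only large $k$ are considered below. Put $t_k=\max\{n:b_n\le2^k\}$. Since $b_{2n}\le2b_n$, we have $t_{k+1}\ge2t_k$. Since $\sum_{k:\,2^k\ge b_n}1/\Phi(2^k)\approx1/\Phi(b_n)$, a change in the order of summation shows that \eqref{series} is equivalent to
\begin{equation}\label{dy}
\sum_kt_k/\Phi(2^k)<\infty.
\end{equation}

\emph{Sufficiency.} Use the blocks $(t_{k-1},t_k]\cap\mathbb N$, with $a_k=2^k$, $\Omega_{(k)}=\Omega$, $\Theta_{(k)}=\Theta^{2^k}$, $\rho_n=nH(p_\theta,p_{\theta_0})^2$ and $U_{(k)}=\{V_\psi\le\eta(2^k)^2\}$. Note that
$$t_k\eta(2^k)^2\le t_k\eta(b_{t_k})^2\le b_{t_k}\le a_k.$$
Proposition \ref{p3}, with $v=t_k\eta(2^k)^2$ and $a=a_k$, gives \eqref{nb} with $c=6$ and $\delta_k=12t_k/\Phi(2^k)$. This is summable by \eqref{dy}. Proposition \ref{p2} and \eqref{cov} give Assumption \ref{a2} with $C_{k,j}=e^{Ca_k}$ for $j\ge18$. Thus \eqref{ent} holds for large $j$, and \eqref{sieve} holds with $b=1/2$. As $b_n\approx a_k$ on the $k$th block, Theorem \ref{t1} yields \eqref{goal}.

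\emph{Necessity: the model.} Suppose that the series \eqref{dy} diverges. We construct a model in which a single rare observation discredits the parameters near $\theta_0$. Choose nonnegative integers $j_k\uparrow\infty$ so slowly that $\sum_kt_kD^{-j_k}/\Phi(2^k)=\infty$. Put $\sigma_k=2^{k+j_k}$, so that $\sigma_{k+1}\ge2\sigma_k$.

An observation is a pair $(Z,Y)$, with independent coordinates under every parameter. Under $\theta_0$, $Y\sim N(0,1)$ and $P_0(Z=i)=\pi_i=\gamma/\Phi(2^i)$ for $i\ge1$, with the remaining mass at $0$. Here $\gamma>0$ is a small constant. There are two further families of parameters.
\begin{itemize}
\item For $m\ge1$, the parameter $u_m$ replaces $\pi_i$ by $\pi_ie^{-2^i}$ for all $i\ge m$, and moves the removed mass to $Z=0$. Its prior weight is $e^{-2^m}$.
\item The parameter $v_k$ changes only the mean of $Y$, to $y_k=\min(1,\sqrt{\sigma_k/t_k})$. Its prior weight is $e^{-\sigma_k}$.
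\end{itemize}
The prior is obtained by normalizing these weights. For small $\gamma$,
$$V_\psi(p_{\theta_0},p_{u_m})\le\sum_{i\ge m}\pi_i\bigl(2+\psi(2^i)\bigr)\le3\gamma\sum_{i\ge m}\eta(2^i)^2\le\eta(2^m)^2.$$
Choosing $m$ with $2^{m-1}<t\le2^m$, we get $\Pi(V_\psi\le\eta(t)^2)\gtrsim e^{-2t}$. All $u_i$ with $i\ge m$ lie within Hellinger distance $\eta(t)$ of $\theta_0$, and the $v_k$ lie in a bounded normal location family. Hence $N(\eta(t),\Theta,H)\lesssim\log t+1/\eta(t)$, and the model belongs to $\mathcal M(\eta,\psi)$.

\emph{Necessity: the rare observations.} The sets $J_k=(t_k/2,t_k]\cap\mathbb N$ are disjoint. For $n\in J_k$ let $F_n=\{Z_n=k+j_k+1\}$. These events are independent, and
$$\sum_nP_0(F_n)\ge\sum_k\frac{\gamma\,t_k}{2D^{j_k+1}\Phi(2^k)}=\infty.$$
So almost surely infinitely many of them occur. Next, the nonnegative martingale
$$\sum_me^{-2^{m-1}}R_n(u_m)+\sum_le^{-\sigma_l/8}R_n(v_l)$$
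has an almost surely finite supremum $G$.

Suppose that $n\in J_k$ and $F_n$ occurs. If $m\le k+j_k+1$, then $R_n(u_m)=e^{-2\sigma_k}R_{n-1}(u_m)$. For larger $m$ we have $e^{-2^m}\le e^{-2\sigma_k}e^{-2^{m-1}}$. Consequently
$$\sum_me^{-2^m}R_n(u_m)\le2Ge^{-2\sigma_k},\qquad\sum_{l>k}e^{-\sigma_l}R_n(v_l)\le Ge^{-7\sigma_k/4}.$$
On the other hand $ny_k^2\le\sigma_k$, so
$$e^{-\sigma_k}R_n(v_k)\ge\exp\Bigl(-\frac32\sigma_k-\sqrt{\frac{\sigma_k}n}\,\Bigl|\sum_{i\le n}Y_i\Bigr|\Bigr)=e^{-(3/2+o(1))\sigma_k}.$$
The last step holds almost surely, because $n^{-1/2}\sum_{i\le n}Y_i=O(\sqrt{\log n})$ while $\sigma_k\ge b_n$ grows at least polynomially. Since $3/2<7/4$, the posterior mass of $\{v_l:l\le k\}$ tends to one along the times at which $F_n$ occurs.

It remains to see that these parameters are far from $\theta_0$. For $n\in J_k$ we have $\eps_n^2\le2^{k+1}/t_k$, and $2^l/t_l$ is nonincreasing in $l$. Thus
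$$y_l^2\ge\min\bigl(1,2^{j_l-1}\eps_n^2\bigr)\qquad(l\le k).$$
Because $j_l\to\infty$, each $y_l$ is positive and $\eps_n\to0$, it follows that $\min_{l\le k}y_l/\eps_n\to\infty$. Finally, $H(p_{v_l},p_{\theta_0})\approx y_l$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
On $\Omega_n=\{\sum_{i<n}w(X_i)^2\le n\}$ we have $\bar d_n\le e_w$, and $D_n(\theta)\le n\eps_n^2$ for $\theta\in B_w(\eps_n)$. The first assertion follows from \eqref{cov}, \eqref{incl} and Theorem \ref{t2}(b).

For the second, keep the blocks from the proof of Theorem \ref{t2}. Take an $\eps_{t_k}$-net of $\Theta_{t_k}$ for $e_w$ with at most $e^{Ca_k}$ points. For a net point $\theta'$ put $F(x)=H(p_{\theta'}(\cdot|x),p_{\theta_0}(\cdot|x))^2\in[0,2]$. Since $e^{-F/2}\le1-F/4$ and the true kernel dominates $\nu$, the sequence
$$\exp\Bigl(\frac{n-1}4\int F\,d\nu-\frac12\sum_{i=1}^{n-1}F(X_i)\Bigr),\qquad n\ge1,$$
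is a supermartingale starting from one. By Lemma \ref{l1}(i) and a union bound, outside an event of probability $e^{-a_k}$,
$$(n-1)\,d_\nu(\theta',\theta_0)^2\le2n\bar d_n(\theta',\theta_0)^2+4(C+1)a_k$$
for all net points and all $n\le t_k$. Almost surely, this holds for all large $k$.

Every $\theta\in\Theta_{t_k}$ has a net point $\theta'$ such that, on $\Omega_{t_k}$ and for $n\le t_k$,
$$n\bar d_n(\theta,\theta')^2\le a_k,\qquad nd_\nu(\theta,\theta')^2\le a_k\int w^2d\nu.$$
The triangle inequality now gives $nd_\nu(\theta,\theta_0)^2\lesssim n\bar d_n(\theta,\theta_0)^2+a_k$ for $\theta\in\Theta_{t_k}$ and $n\in I_k$. The two bounds of Theorem \ref{t1} then imply \eqref{goal} for $d_\nu$.
\end{proof}

\end{document}
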